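# Multi-Leader-Common-Follower Games with Nondegenerate Analytic Leaders: Ordinal Potentials or Generically Atomless Solutions

Claude

*Autonomous unpublished manuscript*

We study games with $k$ pessimistic leaders and a common follower. The strategy sets are convex bodies, and the leaders' payoffs are real analytic with nonvanishing gradient in the follower's variable. A differential test on pairs of leaders determines how far the weighted potential hypothesis of Lignola and Morgan can be weakened. If all pairs pass, there is a continuous ordinal potential, and the regularized games have pure equilibria for every continuous convex follower. If one pair fails, then for a generic such follower, in the uniform norm, every mixed equilibrium requires at least two leaders to use *atomless strategies supported on Cantor sets*. For these followers, the number of pure strategies needed by an approximate equilibrium tends to infinity as the error tends to zero.

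Keywords: Two-stage game, pessimistic behavior, ordinal potential, mixed equilibrium, generic property, analytic foliation.

2020 Mathematics Subject Classification: 91A65, 91A14, 91A10, 57R30.

## 1. Introduction

This paper concerns Multi-Leader-Common-Follower games, or CF games, in which $k\ge2$ leaders move simultaneously and one follower then solves an optimization problem. Pang and Fukushima [16] showed that such a game may have no pure equilibrium. The earlier work closest to ours falls into three groups:

- ▷ existence results that leave the follower almost arbitrary: Kulkarni and Shanbhag [12] treat quasi-potential games, and Lignola and Morgan [13] obtain approximate and viscosity solutions for the larger class of weighted potential CF games (see [14] for several followers);
- ▷ results on ordinal potentials for games without a follower [15], including necessary differential conditions [3];
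- ▷ converse results in other models, such as the necessity of a potential for guaranteed pure equilibria in cost sharing games [6].

In [13] the potential is a property of the leaders alone, and existence follows for a whole class of followers. This raises two questions. Which other leaders enjoy such a guarantee? For the remaining ones, can it be recovered by randomizing over a few strategies?

We answer both for analytic payoffs whose gradient in the follower's variable never vanishes, on compact convex strategy sets with nonempty interior. After the preliminaries of Section 2, we define *compatibility* of two leaders in Section 3. We prove there that pairwise compatible leaders have a continuous ordinal potential, which extends the existence of approximate solutions in [13] to games without a weighted potential.

Section 4 contains the main result, Theorem 4.6, which answers the second question negatively. For a generic convex follower, a leader who is incompatible with some other leader has no atom in any mixed equilibrium. This already happens for

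$$L_1=y+\lambda x_1x_2,\qquad L_2=y,\qquad \lambda\neq0,$$

although these leaders rank the follower's actions identically and are, for small $\lambda$, arbitrarily close to a potential game. Particular zero-sum games with Cantor-type solutions are classical [11]. Here the leaders' payoffs are prescribed, and only the common response, which may be a single real number, is at our disposal.

Genericity refers to the uniform norm on the follower's objective, in accordance with the continuity assumption in [13]. The final examples show the role of this choice and of the two hypotheses on the payoffs.

## 2. Setting, preliminaries and basic results

Put $H=\prod_{i=1}^kH_i$ and $Z=H\times Y$. All players minimize. Unless stated otherwise, we assume:

$(A_1)$ the sets $H_i\subset\mathbb R^{m_i}$ and $Y\subset\mathbb R^h$ are compact and convex, with nonempty interior;

$(A_2)$ each payoff $L_i$ is real analytic near $Z$, and $g_i=\nabla_yL_i$ does not vanish on $Z$.

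The follower minimizes $F(x,\cdot)$ over a nonempty set $K(x)\subseteq Y$. We call the follower *admissible* if $K$ is closed, lower semicontinuous and convex-valued, $F:Z\to\mathbb R$ is continuous, and $F(x,\cdot)$ is strictly quasi-convex on $K(x)$. The last condition means that $F(x,y')<F(x,y)$ implies $F(x,\cdot)<F(x,y)$ on the open segment joining $y$ and $y'$.

Let $\mathcal F$ be the set of continuous $F$ that are convex in $y$. It is complete in the uniform norm. With $K\equiv Y$, its elements are admissible followers. A property is *generic* if it holds on a dense $G_\delta$ subset of $\mathcal F$.

For $\varepsilon\ge0$, set

$$\mathcal M^\varepsilon(x)=\Big\{y\in K(x):F(x,y)\le\min_{K(x)}F(x,\cdot)+\varepsilon\Big\},\qquad \mathscr P_i^\varepsilon(x)=\sup_{y\in\mathcal M^\varepsilon(x)}L_i(x,y).$$

The functions $\mathscr P_i^\varepsilon$ are bounded and upper semicontinuous. Let $\Gamma^\varepsilon$ be the game on $H$ with these payoffs. A product $\mu=\mu_1\otimes\dots\otimes\mu_k$ of Borel probability measures is a *mixed $\delta$-equilibrium* if

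$$\int\mathscr P_i^\varepsilon\,d\mu\le\int\mathscr P_i^\varepsilon(x_i,\cdot)\,d\mu_{-i}+\delta\qquad\forall\,i,\ \forall\,x_i\in H_i.$$

It is an *equilibrium* if $\delta=0$, and it is *pure* if it is a Dirac measure. The pessimistic solutions of [13] are the pure equilibria of $\Gamma^0$. The $\varepsilon$-pessimistic solutions of [13] are pure equilibria of $\Gamma^\varepsilon$.

The next statement is [13, Theorem 3.13], applied to leaders who all have payoff $\Pi$.

**Proposition 2.1.** *If the follower is admissible, $\Pi:Z\to\mathbb R$ is continuous and $\varepsilon>0$, then $\mathscr P^\varepsilon(x)=\sup_{y\in\mathcal M^\varepsilon(x)}\Pi(x,y)$ has a minimum point in $H$.*

Perturbations of the follower's response can be obtained by perturbing $F$.

**Proposition 2.2.** *Let $\mathcal U\subseteq\mathcal F$ be nonempty and open. There are a Lipschitz map $r_0:H\to\operatorname{int}Y$ and $\eta>0$ with the following property. For every continuous $r:H\to Y$ with $\|r-r_0\|_\infty\le\eta$ and every $t>0$, there are a nonempty open set $\mathcal U'\subseteq\mathcal U$ and $\zeta>0$ such that*

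$$|y-r(x)|\le t\quad\text{whenever } F\in\mathcal U',\ 0\le\varepsilon\le\zeta,\ y\in\mathcal M^\varepsilon(x).$$

*In particular, $\mathcal M^0$ is generically single-valued.*

**Proof.** Take $F_0\in\mathcal U$ and $c>0$. The function $F_1=F_0+c|y|^2$ has a unique minimizer $r_*(x)$, which is continuous in $x$. Choose $\eta$ so that $\|r-r_*\|_\infty\le2\eta$ implies $F_1(x,r(x))\le F_1(x,r_*(x))+c$. Choose a Lipschitz $r_0:H\to\operatorname{int}Y$ within $\eta$ of $r_*$. For $r$ as in the statement, put

$$F_2(x,y)=\max\{F_1(x,y),F_1(x,r(x))\}+c|y-r(x)|^2.$$

Then $F_2\in\mathcal F$, and $\|F_2-F_0\|_\infty\le Cc$ with $C$ depending only on $Y$. So $F_2\in\mathcal U$ if $c$ was chosen small. If $\|F-F_2\|_\infty<\zeta$ and $\varepsilon\le\zeta$, every $y\in\mathcal M^\varepsilon(x)$ satisfies $c|y-r(x)|^2\le3\zeta$. This proves the first assertion.

Consequently, for every $n$, the inequality $\sup_x\operatorname{diam}\mathcal M^0(x)\le1/n$ holds on an open dense subset of $\mathcal F$. □

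We also need a fact about foliations. Let an open set $W\subseteq\mathbb R^n$, $n\ge3$, be covered by the domains of smooth real-valued submersions. Suppose that any two of them are locally related by $\varphi'=\gamma\circ\varphi$, where $\gamma$ is analytic with positive derivative. Their level sets define a *transversely analytic oriented foliation*. A *positive transversal* is a curve along which these submersions have positive derivative.

Haefliger's theorem ([7]; see [1, Chapter VI]) states that if a $C^2$ foliation of codimension one has a null-homotopic closed transversal, then some loop in a leaf has a holonomy germ which is the identity on one side but is not the identity. An analytic germ cannot behave in this way. The following consequence is essentially due to Haefliger and Reeb [7], [8].

**Proposition 2.3.** *If $W$ is simply connected, a transversely analytic oriented foliation admits a continuous function $G:W\to\mathbb R$ that is constant on leaves and strictly increasing along positive transversals.*

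**Proof.** By Haefliger's theorem there is no closed transversal. Hence a leaf meets a positive transversal at most once. Otherwise we could join two intersection points within the leaf, tilt this path slightly in foliation charts, and close it with the given transversal.

Thus a leaf $\Lambda$ has at most one plaque in each foliation box, so it is a closed, connected, two-sided hypersurface. Its complement has exactly two components $\Lambda^-$ and $\Lambda^+$. Indeed, if its two sides could be joined in the complement, some loop would cross $\Lambda$ exactly once, contrary to the homotopy invariance of intersection numbers modulo 2. Positive transversals cross from $\Lambda^-$ to $\Lambda^+$.

Take a foliation box, with transverse coordinate $s\in\,]0,1[$ and corresponding leaves $\Lambda_s$. If $s<s'$, then $\Lambda_s\subset\Lambda_{s'}^-$. The connected set $\Lambda_{s'}\cup\Lambda_{s'}^+$ therefore misses $\Lambda_s$ and lies in $\Lambda_s^+$. So $\{s:w\in\Lambda_s^+\}$ is an interval for each $w\in W$. Let $G_0(w)$ be its length.

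A point lies on at most one $\Lambda_s$, so $G_0$ is continuous by dominated convergence. It is constant on leaves, nondecreasing along positive transversals, and equal to $s$ on the box. Cover $W$ by countably many boxes, with corresponding functions $G_n$, and put $G=\sum_n2^{-n}G_n$. □

## 3. Compatible leaders and ordinal potentials for a CF game

Put $\nu_i=g_i/|g_i|$. To each coordinate $e$ of leader $i$ we associate the vector field

$$X_e=\partial_e-\frac{\partial_eL_i}{|g_i|}\,\nu_i\cdot\nabla_y .$$

Its flow moves that coordinate at unit speed and adjusts $y$ so that leader $i$ stays indifferent: $X_eL_i=0$.

**Definition 3.1.** Two leaders $i\ne j$ are *aligned* if $\nu_i=\nu_j$ on $Z$. They are *compatible* if they are aligned and

$$X_eX_fL_i=0\quad\text{on }Z$$

for every coordinate $e$ of leader $i$ and every coordinate $f$ of leader $j$.

The bracket $[X_e,X_f]$ has only $y$-components. Hence, for aligned leaders,

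$$\frac{X_eX_fL_i}{|g_i|}=\nu_i\cdot[X_e,X_f]=-\frac{X_fX_eL_j}{|g_j|},\tag{1}$$

and compatibility is symmetric.

An *$i$-slice* is a set obtained by fixing $x_{-i}$ and letting $(x_i,y)$ vary. The ordinal version [15] of [13, Definition 3.5] reads as follows.

**Definition 3.2.** A function $\Pi:Z\to\mathbb R$ is an *ordinal potential* of the CF game if, for every $i$ and all $z,z'$ in the same $i$-slice, $L_i(z')-L_i(z)$ and $\Pi(z')-\Pi(z)$ have the same sign.

**Example 3.3.** Let $H_i\subset\,]0,+\infty[$ and $h=1$, and consider the Cournot leaders

$$L_i=C_i(x_i)-x_i\,p(x_1+\dots+x_k+y),$$

with analytic data and $p'<0$. They are aligned. Writing $X_j$ for the field of leader $j$, we obtain $X_jp=(C_j'-p)/x_j$ from $X_jL_j=0$. Therefore

$$X_jL_i=\frac{C_i-L_i-x_iC_j'}{x_j},\qquad X_iX_jL_i=\frac{C_i'(x_i)-C_j'(x_j)}{x_j}.$$

All pairs are compatible exactly when all marginal costs equal one constant $c$. In that case the Monderer–Shapley function $x_1\cdots x_k(c-p)$ is an ordinal potential. There is no weighted potential, since $g_1/g_2=x_1/x_2$ is not constant. In every other case, each leader is incompatible with some other leader. □

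Compatibility is an integrability condition of the kind used for preferences in [2]. Local integration does not suffice here, because a leader may jump between different components of an indifference set.

**Theorem 3.4.** *Assume $(A_1)$ and $(A_2)$. If all pairs of leaders are compatible, the CF game has a continuous ordinal potential.*

**Proof.** Choose an open convex neighborhood $U$ of $Z$ on which the $L_i$ are analytic and the $g_i$ do not vanish. By analyticity, the compatibility identities hold on $U$. Slices are now taken in $U$, and $\nu$ denotes the common value of the $\nu_i$.

*Step 1: local integration.* Put

$$\omega=\nu\cdot dy+\sum_i|g_i|^{-1}\nabla_{x_i}L_i\cdot dx_i .$$

On an $i$-slice, $\omega$ restricts to $dL_i/|g_i|$. Its kernel is spanned by the $X_e$ and by the fields in the $y$-directions orthogonal to $\nu$.

If two of these fields are tangent to the $i$-slices, their bracket is tangent to those slices and annihilates $L_i$, so it lies in $\ker\omega$. The remaining brackets lie in $\ker\omega$ by (1). Thus $\ker\omega$ is involutive, that is, $\omega\wedge d\omega=0$.

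*Step 2: passage to payoff values.* The map $\Phi_i(z)=(x_{-i},L_i(z))$ is an analytic submersion of $U$ onto an open set $E_i$. Slices are connected, so the sections of $E_i$ with fixed $x_{-i}$ are intervals.

Let $f$ be a coordinate of another leader, and let $V$ be a field tangent to the $i$-slices with $VL_i=0$. The bracket $[V,X_f]$ has no $x_{-i}$-component and lies in $\ker\omega$. Hence

$$V(X_fL_i)=[V,X_f]L_i=0.$$

On each slice, $X_fL_i$ is therefore locally an analytic function of $L_i$.

This also holds globally on the slice. Join two of its points by a chain of consecutively overlapping connected open sets $V_1,\dots,V_n$ on which it holds. Suppose that the functions belonging to $V_1,\dots,V_t$ have been glued to one analytic function on the interval $L_i(V_1\cup\dots\cup V_t)$. The next function agrees with it on the open set $L_i(V_t\cap V_{t+1})$, hence on the whole intersection of their intervals. So the gluing continues along the chain.

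Consequently $X_fL_i=\beta_f\circ\Phi_i$, and $\beta_f$ is analytic on $E_i$ because $\Phi_i$ is a submersion. With $\ell$ the last coordinate of $E_i$, put

$$\theta_i=d\ell-\sum_f\beta_f\,dx_f .$$

Then $\Phi_i^*\theta_i=|g_i|\omega$, since both forms agree on $i$-slices and vanish on the $X_f$. It follows that $\theta_i\wedge d\theta_i=0$. By the Frobenius theorem, $E_i$ is covered by the domains of analytic functions $\varphi$ whose differentials are positive multiples of $\theta_i$.

*Step 3: turning jumps into paths.* Let $J_i=\,]i-\frac23,i+\frac23[$ and $J=\bigcup_iJ_i$. Choose a smooth function $\chi$ that equals 1 at $1,\dots,k$ and vanishes at distance at least $\frac14$ from these points. Define

$$\Psi_i(z,s,t)=\big(x_{-i},\,L_i(z)+\chi(s)t\big),$$

$$W=\bigcup_i\{(z,s,t)\in U\times J_i\times\mathbb R:\Psi_i(z,s,t)\in E_i\}.$$

For fixed $(z,s)$, the allowed values of $t$ form an interval containing 0. So the open set $W$ deformation retracts onto $U\times J\times\{0\}$ and is simply connected.

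The submersions $\varphi\circ\Psi_i$ define a transversely analytic oriented foliation of $W$. For a single index $i$ this follows from Step 2. On the overlap of two indices, $\chi=0$, and the submersions are analytic functions of $z$ whose differentials are positive multiples of $\omega$.

Take $G$ from Proposition 2.3. The path $s\mapsto(z,s,0)$ lies in a leaf, so $\Pi(z)=G(z,s,0)$ does not depend on $s$.

Let $z,z'$ lie in one $i$-slice, and put $\Delta=L_i(z')-L_i(z)$. As $w$ runs along the segment $[z,z']$, the point $(w,i,L_i(z')-L_i(w))$ has constant image under $\Psi_i$. It therefore stays in one leaf, and $\Pi(z')=G(z,i,\Delta)$. Since $t\mapsto(z,i,t)$ is a positive transversal, $\Pi(z')-\Pi(z)$ has the sign of $\Delta$. □

**Theorem 3.5.** *Assume $(A_1)$, $(A_2)$ and the existence of a continuous ordinal potential. Then, for every admissible follower:*

(i) *$\Gamma^\varepsilon$ has a pure equilibrium for every $\varepsilon>0$;*

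(ii) *$\Gamma^0$ has a pure $\delta$-equilibrium for every $\delta>0$;*

(iii) *$\Gamma^0$ has a pure equilibrium if $\mathcal M^0$ is single-valued.*

**Proof.** Let $\Pi$ be the potential and define $\mathscr P^\varepsilon$, for $\varepsilon\ge0$, as in Proposition 2.1. By compactness, for each $\delta>0$ there is $\eta>0$ such that, within an $i$-slice, $L_i(z')\le L_i(z)-\delta$ implies $\Pi(z')\le\Pi(z)-\eta$.

Suppose $x'_{-i}=x_{-i}$ and $\mathscr P_i^\varepsilon(x')<\mathscr P_i^\varepsilon(x)-\delta$. Compare a maximizer of $L_i(x,\cdot)$ on $\mathcal M^\varepsilon(x)$ with all points of $\mathcal M^\varepsilon(x')$. This gives $\mathscr P^\varepsilon(x')\le\mathscr P^\varepsilon(x)-\eta$.

Thus any $x$ with $\mathscr P^\varepsilon(x)<\inf\mathscr P^\varepsilon+\eta$ is a $\delta$-equilibrium, and any minimum point is an equilibrium. A minimum point exists in (i) by Proposition 2.1, and in (iii) because $\mathcal M^0$ is then continuous. □

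## 4. Incompatible leaders and atomless solutions for a CF game

Let $I$ be the set of leaders who are incompatible with at least one other leader. If $I$ is nonempty, it has at least two elements.

At small scales, a nonzero value of $X_eX_fL_i$ acts as a rank-one difference between two payoffs. We first show that such a difference can force arbitrarily diffuse equilibria. The construction combines cyclic matching pennies [10] with the decreasing weights familiar from hardness proofs for potential games [4].

**Lemma 4.1.** *For every $\alpha>0$ there are finite sets $B_1,B_2$ and real functions $u(b_1)$, $v(b_2)$, $C(b_1,b_2)$ such that, in every mixed equilibrium of the game with costs $(C+uv,\ C)$, every pure strategy has probability less than $\alpha$.*

**Proof.** Fix an integer $N>\max\{1,1/\alpha\}$ and put $\theta=1/(2N)$. Among bits $\sigma_1,\dots,\sigma_{2N}\in\{0,1\}$, player 1 chooses those of odd index and player 2 those of even index. With $d_t=\sigma_t-1/N$, put

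$$u=d_1,\qquad v=d_{2N},\qquad C_0=-\sum_{t=1}^{2N-1}\theta^td_td_{t+1}.$$

Consider an equilibrium of $(C_0+uv,C_0)$, and let $\bar d_t$ be the mean of $d_t$. Each player's expected cost is affine in his own means, which range independently over $[-1/N,1-1/N]$. With the conventions $\bar d_0=-\bar d_{2N}$ and $\bar d_{2N+1}=0$, the coefficient of $\bar d_t$ in its owner's cost is

$$-\theta^{t-1}(\bar d_{t-1}+\theta\bar d_{t+1}).$$

Suppose $M=\max_t|\bar d_t|>0$. Whenever $|\bar d_{t-1}|>\theta M$, optimality forces $\bar d_t$ to be the endpoint with the sign of $\bar d_{t-1}$. In particular $|\bar d_t|\ge1/N>\theta M$. Starting from an index where $M$ is attained, this propagates around the whole cycle. Then $\bar d_0,\dots,\bar d_{2N}$ have the same nonzero sign, contrary to $\bar d_0=-\bar d_{2N}$. So every bit equals 1 with probability $1/N$.

Now put $C=C_0+\zeta(\mathbf 1_{b_1=0}+\mathbf 1_{b_2=0})$, where $\zeta>0$ and $0$ is the zero string. Limits of equilibria are equilibria. Hence the probabilities $p_t$ of the events $\sigma_t=1$ tend to $1/N$ as $\zeta\to0$, uniformly over equilibria. A nonzero string has probability at most $\max_tp_t$.

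Each player must also minimize the probability of his zero string among the distributions with his given marginals. That minimum is $\max\{0,1-\sum p_t\}$, summed over his $N$ bits: to attain it, place arcs of lengths $p_t$ consecutively on a circle of length 1. It tends to 0, so a small $\zeta$ proves the lemma. □

**Definition 4.2.** A *model* on a product $A=\prod_iA_i$ of finite sets is a family of points

$$z_a=(\xi_1(a_1),\dots,\xi_k(a_k),y_a)\in\operatorname{int}Z,\qquad a\in A.$$

Its equilibria are the mixed equilibria of the finite game with costs $L_i(z_a)$. A model $(z'_a)_{a\in A}$ is a *$\delta$-refinement* of a model $(z_q)_{q\in Q}$ if surjections $\pi_i:A_i\to Q_i$ are given such that $|z'_a-z_{\pi(a)}|<\delta$ for all $a$.

In the next two lemmas we assume $1\in I$ and select a partner, numbered 2, as follows.

- If the leaders are not all aligned, leader 2 is one who is not aligned with leader 1. Such a leader exists because alignment is an equivalence relation.
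- If all leaders are aligned, with common direction $\nu$, we choose leader 2 and coordinates $e,f$ of leaders 1, 2 so that $\kappa=X_eX_fL_1\not\equiv0$.

When $k\ge3$, the randomization of the other leaders could average $\kappa$ to zero. A dimension count in the style of [9] handles this difficulty.

**Lemma 4.3.** *Almost every model on a given $Q$ has the following property. Let $\mu$ be an equilibrium with support $S=\prod_iS_i$, let $p_1\in S_1$ and $p_2\in S_2$, and put*

$$T=\{q\in S:q_1=p_1,\ q_2=p_2\},\qquad w_q=\prod_{l\ge3}\mu_l(q_l).$$

*Then at least one of the following holds:*

$(C_1)$ *the vectors $(g_1(z_q))_{q\in T}$ and $(g_2(z_q))_{q\in T}$ of $(\mathbb R^h)^T$ are not positive multiples of each other;*

$(C_2)$ *all leaders are aligned and $\gamma=\sum_{q\in T}w_q\kappa(z_q)\ne0$.*

**Proof.** The models on $Q$ form an open convex subset $\Omega$ of a Euclidean space. An analytic function on $\Omega$ that is not identically zero is nonzero almost everywhere. It suffices to treat each of the finitely many choices of $S,p_1,p_2$.

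If leaders 1 and 2 are not aligned, $(C_1)$ holds almost everywhere. Assume therefore that all leaders are aligned. Discard the null set where some $\kappa(z_q)$ vanishes, and put $\rho=|g_1|/|g_2|$. If $T$ is a singleton, $(C_2)$ holds. If $\rho(z_q)-\rho(z_{q'})\not\equiv0$ on $\Omega$ for some $q,q'\in T$, then $(C_1)$ holds almost everywhere.

There remains the case in which $|T|\ge2$ and

$$\rho(z_q)\equiv\rho(z_{q'})\quad\text{on }\Omega,\qquad q,q'\in T.\tag{2}$$

The variables $y_q$ and $y_{q'}$ are independent, so $\rho$ does not depend on $y$. Hence $L_1=\rho(x)L_2+c(x)$. Using $X_fL_2=0$ and then $X_eL_1=0$, we obtain

$$X_fL_1=(\partial_f\log\rho)(L_1-c)+\partial_fc,\qquad \kappa=(\partial_e\partial_f\log\rho)L_1+\kappa_0(x)$$

for some function $\kappa_0$. Differentiating the logarithm of (2) with respect to $\xi_1(p_1)$ and $\xi_2(p_2)$ shows that $\partial_e\partial_f\log\rho$ has the same value $\lambda$ at all $z_q$ with $q\in T$.

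Fix the maps $\xi_i$, and hence $\lambda$, and let $\mathbf y=(y_q)_{q\in Q}$ vary. The mixed profiles with support $S$ form a manifold of dimension $D=\sum_i(|S_i|-1)$. At an equilibrium, each function

$$U_i(s)=\sum_{q\in S,\ q_i=s}\mu_{-i}(q_{-i})L_i(z_q)$$

is constant on $S_i$. These are $D$ indifference equations.

A nontrivial linear combination of them has the form $\sum_{i,s}c_i(s)U_i(s)$, where $\sum_sc_i(s)=0$ for each $i$ and some $c_i\ne0$. For $q\in S$, its derivative with respect to $y_q$ in the direction $\nu(z_q)$ is

$$\sum_ic_i(q_i)\,\mu_{-i}(q_{-i})\,|g_i(z_q)|.\tag{3}$$

This is positive when every $q_i$ maximizes $c_i$, and negative when every $q_i$ minimizes $c_i$. In particular, the $D$ equations have independent differentials with respect to $\mathbf y$.

Suppose $\lambda\ne0$. The corresponding derivative of $\gamma$ is $\lambda w_q|g_1(z_q)|$ for $q\in T$ and zero otherwise. Unlike (3), it does not take both signs. So the indifference equations and $\gamma=0$ are $D+1$ independent equations. Their solutions $(\mu,\mathbf y)$ form a manifold of dimension $h|Q|-1$.

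Suppose $\lambda=0$. Then $\gamma$ is a polynomial in $\mu$ alone, and it is nonzero at the pure profiles in $S$. Its zero set is a finite union of manifolds of dimension less than $D$. Imposing the $D$ indifference equations gives a finite union of manifolds of dimension less than $h|Q|$.

In both cases the solutions project onto a null set of vectors $\mathbf y$. Fubini's theorem completes the proof. □

**Lemma 4.4.** *Let $(z_q)_{q\in Q}$ have the property of Lemma 4.3, and let $\alpha,\delta_0>0$. There is a $\delta_0$-refinement, with injective maps $\xi_i$, in all of whose equilibria every pure strategy of leader 1 has probability less than $\alpha$.*

**Proof.** For an equilibrium $\sigma$ of a refinement, let $\pi\sigma$ be its image on $Q$. Call $\sigma$ *heavy over $p_1\in Q_1$* if $\sigma_1(a_1)\ge\alpha$ for some $a_1\in\pi_1^{-1}(p_1)$. Let $\mathcal K$ be the compact set of pairs $(\mu,p_1)$ such that $\mu$ is an equilibrium of the given model and $\mu_1(p_1)\ge\alpha$.

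*Step 1: an operation attached to $(\mu,p_1)\in\mathcal K$.* Choose $p_2$ with $\mu_2(p_2)>0$, and take $T$ and $w_q$ from Lemma 4.3. Given a $\delta$-refinement $(z'_a)_{a\in A}$ and a small $\tau>0$, we replace $A_i$ by $A_i\times B_i$ for $i=1,2$ and define new points $z^\tau_{a,b}$. Let $\chi_i$ be the indicator of $\pi_i(a_i)=p_i$.

Under $(C_1)$, there are vectors $d_q\in\mathbb R^h$, $q\in T$, with

$$\sum_{T}w_q\,g_1(z_q)\cdot d_q>0>\sum_{T}w_q\,g_2(z_q)\cdot d_q .$$

Put $d_q=0$ outside $T$. Take $B_1=B_2=\{1,\dots,N\}$ with $N>1/\alpha$, and set

$$z^\tau_{a,b}=z'_a+\tau^2\,\mathbf 1_{b_1=b_2}\,(0,d_{\pi(a)}),\qquad c_i(q,b)=\mathbf 1_{b_1=b_2}\,g_i(z_q)\cdot d_q .$$

Otherwise $(C_2)$ holds. Take $B_i,u,v,C$ from Lemma 4.1, and put

$$\tilde u=\frac{\sum_Tw_q|g_1(z_q)|}{\gamma}\,u,\qquad s=\tau\chi_1\tilde u(b_1),\qquad t=\tau\chi_2v(b_2).$$

With $\phi^e,\phi^f$ the flows of $X_e,X_f$, set

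$$z^\tau_{a,b}=\phi^f_t\phi^e_s(z'_a)+\tau^2\chi_1\chi_2\,C(b)\,(0,\nu(z'_a)),$$

$$c_1(q,b)=\kappa(z_q)\tilde uv+|g_1(z_q)|C,\qquad c_2(q,b)=|g_2(z_q)|C .$$

This is a model for small $\delta$ and $\tau$, because the displacement $s$ of leader 1 depends only on $(a_1,b_1)$, and $t$ only on $(a_2,b_2)$.

In both cases, for $i=1,2$,

$$L_i(z^\tau_{a,b})=R_i+\tau^2\big[\chi_1\chi_2\,c_i(\pi(a),b)+O(\delta+\tau)\big],\tag{4}$$

where $R_i$ does not depend on $b_i$ and the remainder is uniform over all $\delta$-refinements. In the first case this is Taylor's formula. In the second case it follows from

$$L_2(\phi^f_t\phi^e_sz)=L_2(\phi^e_sz),\qquad L_1(\phi^f_t\phi^e_sz)=L_1(\phi^f_tz)+st\,\kappa(z)+O(\tau^3).$$

For the last formula, note that $L_1(\phi^f_t\phi^e_sz)-L_1(\phi^f_tz)$ vanishes when $s=0$ or $t=0$, and that its mixed derivative at the origin is $X_eX_fL_1(z)$.

Put $\bar c_i=\sum_Tw_qc_i(q,\cdot)$. Up to a positive factor for each player, $(\bar c_1,\bar c_2)$ is either $(\mathbf 1_{b_1=b_2},-\mathbf 1_{b_1=b_2})$, whose only equilibrium is uniform, or the game of Lemma 4.1. So all its equilibrium probabilities are less than $\alpha$.

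*Step 2: effect of the operation.* We claim that there is $\delta=\delta(\mu,p_1)>0$ such that, if the operation is applied with $\tau\le\delta$ to any $\delta$-refinement, then in the new model

$$\text{no equilibrium }\sigma\text{ with }|\pi\sigma-\mu|\le\delta\text{ is heavy over }p_1.\tag{5}$$

Otherwise, take counterexamples $\sigma^n$ with $\delta_n\to0$. For $i=1,2$, let $\beta_i^n$ be the law of $b_i$ under $\sigma_i^n$, conditional on $\chi_i=1$. Passing to a subsequence, $\beta_i^n\to\beta_i$. Heaviness implies that $\beta_1$ gives probability at least $\alpha$ to some point.

Leader $i$ can keep $a_i$ and replace $b_i$ by a fixed $b_i'$. This does not lower his expected cost, and it leaves $R_i$ unchanged. Divide the resulting inequality by $\tau_n^2$, and use (4) and the independence of the leaders' choices. In the limit,

$$\mu_1(p_1)\mu_2(p_2)\big[\bar c_i(b_i',\beta_{-i})-\bar c_i(\beta)\big]\ge0 .$$

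So $\beta$ is an equilibrium of $(\bar c_1,\bar c_2)$, contrary to Step 1.

*Step 3: combining the operations.* Cover $\mathcal K$ by finitely many sets

$$\{(\mu',p_1):|\mu'-\mu|<\delta(\mu,p_1)\},\qquad(\mu,p_1)\in\mathcal K .$$

Choose $\delta_*>0$ smaller than $\delta_0$ and than all their radii. Require also that $(\pi\sigma,p_1)$ belong to the cover whenever an equilibrium $\sigma$ of a $\delta_*$-refinement is heavy over $p_1$. This is possible because $\pi\sigma$ is an $O(\delta_*)$-equilibrium of the given model, so such pairs can accumulate only in $\mathcal K$ as $\delta_*\to0$.

Apply the finitely many operations in succession, with each $\tau$ so small that the model remains a $\delta_*$-refinement. Each operation establishes its own property (5).

If $\tau$ is small enough, the operation also preserves the properties already established. Indeed, as $\tau\to0$, the new equilibria accumulate at profiles whose images are equilibria of the preceding model. Both heaviness and the inequality in (5) pass to these limits and images.

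The final model has no heavy equilibrium. By compactness this remains true after a small displacement, which we choose to make the $\xi_i$ injective. □

We now realize finite models by responses defined on all of $H$.

**Lemma 4.5.** *Let $r_0:H\to\operatorname{int}Y$ be Lipschitz and let $\eta>0$. There is $s>0$ with the following property. Let $D_i\subset H_i$ be finite sets such that $d_i=\operatorname{dist}(\cdot,D_i)\le s$ on $H_i$, and let $\bar y:D=\prod_iD_i\to Y$ satisfy $|\bar y-r_0|\le s$. Then there are $c>0$ and a continuous extension $r:H\to Y$ of $\bar y$ such that $\|r-r_0\|_\infty\le\eta$ and*

$$L_i(x,r(x))-L_i(x',r(x'))\ge c\,d_i(x_i)\tag{6}$$

*whenever $x'$ is obtained from $x$ by replacing $x_i$ with a nearest point of $D_i$.*

**Proof.** The maps $v_i(x)=(g_i/|g_i|^2)(x,r_0(x))$ are Lipschitz. Decrease $\eta$ so that $|y-r_0(x)|\le\eta$ implies $y\in Y$ and $g_i(x,y)\cdot v_i(x)\ge\frac12$. Choose $\theta>0$ with $\theta\sum_j|v_j|\le\eta/2$, and let $s\le\eta/2$.

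Adding tent functions with disjoint supports to $r_0$, we obtain a Lipschitz extension $r_1$ of $\bar y$ with $\|r_1-r_0\|_\infty\le s$. For $M>0$, put

$$r(x)=r_1(x)+\theta\sum_j\min\{1,Md_j(x_j)\}\,v_j(x).$$

This map extends $\bar y$ and is within $\eta$ of $r_0$.

Let $d=d_i(x_i)$. Removing the $i$th term of the sum lowers $L_i(x,\cdot)$ by at least $\frac\theta2\min\{1,Md\}$. The scalar coefficients of the other terms are the same at $x$ and $x'$. So the left side of (6) is at least

$$\frac\theta2\min\{1,Md\}-C\big(d+|r_1(x)-r_1(x')|\big),$$

with $C$ independent of $s,D,\bar y,M$.

If $Md\ge1$, this is at least $\theta/2-C(3+\operatorname{Lip}r_0)s$. We fix $s$ so that this number is positive. If $Md<1$, it is at least $d\,[\theta M/2-C(1+\operatorname{Lip}r_1)]$, and we choose $M$ so that the bracket is positive. Since $d\le s$, inequality (6) follows. □

**Theorem 4.6.** *Assume $(A_1)$, $(A_2)$ and $I\ne\emptyset$. For a generic follower $F\in\mathcal F$:*

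(i) *$\mathcal M^0$ is single-valued and $\Gamma^0$ has mixed equilibria;*

(ii) *in every mixed equilibrium of $\Gamma^0$, and for every $i\in I$, the measure $\mu_i$ has no atoms and its support is a Cantor set of Hausdorff dimension zero;*

(iii) *for every integer $n\ge1$ there is $\delta>0$ such that every mixed $\delta$-equilibrium of every $\Gamma^\varepsilon$ with $0\le\varepsilon\le\delta$ satisfies*

$$\mu_i(\{x_i\})<1/n\qquad\forall\,i\in I,\ \forall\,x_i\in H_i .$$

*For each fixed $n$, the property in* (iii) *holds on an open dense subset of $\mathcal F$.*

**Proof.** Fix $n$, a leader in $I$, numbered 1, and a nonempty open set $\mathcal U\subseteq\mathcal F$. Take $r_0$ and $\eta$ from Proposition 2.2, and $s$ from Lemma 4.5.

Choose finite $s/2$-dense sets $Q_i\subset\operatorname{int}H_i$ and start from the model $z_q=(q,r_0(q))$. Displace it so that Lemma 4.3 applies, and then refine it by Lemma 4.4 with $\alpha=1/n$. If both displacements are small, the sets $D_i=\xi_i(A_i)$ and the values $y_a$ satisfy the hypotheses of Lemma 4.5. Let $r$ be the resulting response, and put $\ell_i(x)=L_i(x,r(x))$.

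By (6), strategies outside $D_i$ are strictly dominated in the game $(\ell_1,\dots,\ell_k)$. Its mixed equilibria are therefore equilibria of the model. So leader 1 has no atom of mass at least $1/n$ in any of them.

The same holds for all its $3\delta$-equilibria, for some $\delta>0$. Otherwise, weak compactness and continuity of the $\ell_i$ would give a sequence of counterexamples converging to an equilibrium. Along a subsequence their heavy atoms would converge to a point, which would have mass at least $1/n$ in the limit.

Choose $\varrho>0$ with $|D_1|\varrho^{1/n}\le1/n$. By Proposition 2.2, there are a nonempty open $\mathcal U'\subseteq\mathcal U$ and $\zeta>0$ such that, for $F\in\mathcal U'$ and $\varepsilon\le\zeta$,

$$\operatorname{diam}\mathcal M^\varepsilon(x)\le1/n\quad\forall\,x,\qquad \|\mathscr P_i^\varepsilon-\ell_i\|_\infty\le\min\{\delta,c\varrho/3\}\quad\forall\,i .$$

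A $\delta$-equilibrium of $\Gamma^\varepsilon$ is then a $3\delta$-equilibrium of $(\ell_1,\dots,\ell_k)$. Thus (iii) holds for leader 1, with tolerance $\min\{\delta,\zeta\}$. By (6), strategies with $d_1(x_1)\ge\varrho$ remain strictly dominated. So in every equilibrium of $\Gamma^0$, the support of $\mu_1$ is covered by $|D_1|$ closed balls of radius $\varrho$.

Since $\mathcal U$ was arbitrary, these conclusions hold on an open dense set for each $n$ and each leader in $I$. Let $F$ belong to the intersection of these sets.

Then (iii) holds, and $\mathcal M^0$ is single-valued, hence continuous. Games with continuous payoffs on compact metric spaces have mixed equilibria [5], which gives (i). By (iii), the equilibrium measures $\mu_i$ with $i\in I$ are atomless, so their supports have no isolated points. The coverings show that these supports have Hausdorff dimension zero, so they are totally disconnected. Being compact, they are Cantor sets. □

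**Corollary 4.7.** *Under $(A_1)$ and $(A_2)$, the following are equivalent:*

(a) *all pairs of leaders are compatible;*

(b) *the CF game has a continuous ordinal potential;*

(c) *$\Gamma^\varepsilon$ has a pure equilibrium for every admissible follower and every $\varepsilon>0$;*

(d) *for a nonmeager set of $F\in\mathcal F$, some mixed equilibrium of $\Gamma^0$ gives positive probability to some strategy profile.*

**Proof.** Theorem 3.4 gives (a)⇒(b). Theorem 3.5 and Proposition 2.2 show that (b) implies (c) and (d). If (a) fails, part (iii) of Theorem 4.6 with $n=1$ excludes (c), and part (ii) excludes (d). □

**Remark 4.8.** For the followers of Theorem 4.6 the response is unique, so (ii) holds for optimistic leaders as well. Moreover, $\mathscr P_i^\varepsilon\to\mathscr P_i^0$ uniformly as $\varepsilon\to0$. Every weak cluster point of mixed $\delta$-equilibria of $\Gamma^\varepsilon$, as $\varepsilon,\delta\to0$, is therefore atomless. Taking limits of regularized equilibria, as is done for the viscosity solutions of [13], cannot recover even a countably supported solution.

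Finally, we examine the hypotheses. For $C^\infty$ payoffs, both alternatives can fail.

**Example 4.9.** Let $H_1=H_2=[0,1]$ and $Y=[0,5]$, and put

$$S=y+16x_1(1-x_1)+16x_2(1-x_2).$$

Choose a smooth $\chi$ with $|\chi'|<1$, $\chi(0)>0$ and $\chi=0$ on $[3,+\infty[$. Let $\sigma(t)=-1$ for $t\le\frac12$ and $\sigma(t)=1$ otherwise, and define

$$L_1=S+\sigma(x_1)\sigma(x_2)\chi(S),\qquad L_2=S-\sigma(x_1)\sigma(x_2)\chi(S).$$

These functions are smooth near $Z$, since $S\ge4$ where some $x_i=\frac12$. Locally, both are functions of $S$ with positive derivative, so the leaders are compatible.

Take $F=y$, whose response is $y=0$. A leader with an interior strategy gains by moving to the endpoint with the same value of $\sigma$. On the four corners the game is matching pennies. So there is no pure equilibrium, and the conclusion of Theorem 3.5 fails.

For $F$ near $(y-4)^2$, on the other hand, all responses lie in $[3,5]$, where $L_1=L_2$. Each such follower with a single-valued response gives a pure equilibrium. So the conclusion of Theorem 4.6 fails too. □

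**Example 4.10.** Let $H_1=H_2=Y=[0,1]$. The leaders $L_1=x_1(1+y)$ and $L_2=x_2(2-y)$ have opposite directions $\nu_i$ in the interior of $Z$, yet $x_i=0$ is dominant for every follower. Thus Theorem 4.6 needs $g_i\ne0$ up to the boundary.

The leaders $L_1=x_1+y$ and $L_2=x_2-y$ satisfy all the hypotheses of Theorem 4.6. However, $x_i=0$ is dominant whenever the response has Lipschitz constant less than 1. So the theorem has no counterpart for responses that are generic in the $C^1$ topology. □

## References

[1] C. Camacho, A. Lins Neto: *Geometric Theory of Foliations*, Birkhäuser, Boston (1985).

[2] G. Debreu: *Smooth preferences*, Econometrica 40 (1972) 603–615.

[3] C. Ewerhart: *Ordinal potentials in smooth games*, Econ. Theory 70 (2020) 1069–1100.

[4] A. Fabrikant, C. Papadimitriou, K. Talwar: *The complexity of pure Nash equilibria*, in: Proc. 36th ACM Symposium on Theory of Computing (2004) 604–612.

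[5] I. L. Glicksberg: *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952) 170–174.

[6] R. Gopalakrishnan, J. R. Marden, A. Wierman: *Potential games are necessary to ensure pure Nash equilibria in cost sharing games*, Math. Oper. Res. 39 (2014) 1252–1296.

[7] A. Haefliger: *Structures feuilletées et cohomologie à valeur dans un faisceau de groupoïdes*, Comment. Math. Helv. 32 (1958) 248–329.

[8] A. Haefliger, G. Reeb: *Variétés (non séparées) à une dimension et structures feuilletées du plan*, Enseign. Math. (2) 3 (1957) 107–125.

[9] J. C. Harsanyi: *Oddness of the number of equilibrium points: a new proof*, Int. J. Game Theory 2 (1973) 235–250.

[10] J. S. Jordan: *Three problems in learning mixed-strategy Nash equilibria*, Games Econ. Behavior 5 (1993) 368–386.

[11] S. Karlin: *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. II, Addison-Wesley, Reading (1959).

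[12] A. A. Kulkarni, U. V. Shanbhag: *An existence result for hierarchical Stackelberg v/s Stackelberg games*, IEEE Trans. Autom. Control 60/12 (2015) 3379–3384.

[13] M. B. Lignola, J. Morgan: *Multi-Leader-Common-Follower games with pessimistic leaders: approximate and viscosity solutions*, Minimax Theory Appl. 9/1 (2024) 129–141.

[14] M. B. Lignola, J. Morgan: *Approximations in Multi-Leader-Multi-Follower games via variational inequalities*, CSEF Working Paper 772, Naples (2026).

[15] D. Monderer, L. S. Shapley: *Potential games*, Games Econ. Behavior 14/1 (1996) 124–143.

[16] J.-S. Pang, M. Fukushima: *Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games*, Comput. Manage. Sci. 2/1 (2005) 21–56.
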